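# Query and Round Complexity of Compositional Almost-Sure Büchi Verification in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Vegt, Watanabe, Hasuo and Junges verify almost-sure Büchi objectives in string diagrams of MDPs either in one shot, from exponentially large summaries, or by strategy refinement, which computes polynomially many *maximum effects* over many rounds. We determine the trade-off between these extremes for $n\ge 3$ components with at most $k$ entrances and $k$ exits each. (1) For algorithms that see the components only through $Q$ maximum effects, where $(nk)^3\le Q\le 2^{k/2}$, the optimal number of rounds is $\Theta\big(nk\log(k/\log Q)/\log Q\big)$. With unlimited rounds and $n\le 2^{k/6}$, the optimal number of maximum effects is $\Theta(nk^2)$. Both lower bounds allow randomization and arbitrary caching. (2) If components may publish arbitrary summaries of $Q$ bits in total, where $(nk)^8\le Q\le 2^{k/8}$, and local computation is free, the optimal number of rounds is $\Theta(nk/\log Q)$.

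## 1 Introduction

Large Markov decision processes (MDPs) are often assembled from smaller ones. A string diagram [15] describes such an assembly by wiring exits of components to entrances of components. Compositional verification analyzes the components separately and combines the results.

For almost-sure Büchi objectives, van der Vegt et al. [14] give two such algorithms. Their *bottom-up* algorithm analyzes each component once, at a cost exponential in its number of exits. Their *strategy refinement* algorithm runs in polynomial time. It repeatedly asks for the *maximum effect* of an entrance, that is, for everything that can be reached safely when only certain exits are allowed. On $n$ components with at most $k$ entrances and $k$ exits each, it asks $O(nk^2)$ such queries if answers are cached. The queries come in up to $nk$ *rounds*, and each round must wait for the previous one.

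We ask how far these two numbers can be reduced. Maximum effects are monotone, so one answer constrains many others. An algorithm could also guess which exits will turn out to be losing, test many guesses in parallel, and reuse answers between occurrences of the same component.

We first consider algorithms that access components only through maximum effects. For $2\le n\le 2^{k/6}$, they need $\Omega(nk^2)$ queries. With a budget of $Q$ queries, where $(nk)^3\le Q\le 2^{k/2}$, brute-force look-ahead attains the optimal number of rounds up to a constant factor. In particular, if $n$ and $Q$ are polynomial in $k$, then $\Omega(nk)$ rounds are necessary. The difficulty in proving this is that monotonicity tends to expose late refinement steps to early queries. We hide them with a tree of nested random sets of wires.

We then let each component publish any information it likes. For $n\ge3$ and $Q$ bits, where $(nk)^8\le Q\le 2^{k/8}$, this saves a factor of exactly $\Theta(\log(k/\log Q))$ in the number of rounds. The protocol that achieves this still publishes only maximum effects, but the components choose them, using exponential local time.

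In summary, we contribute tight bounds on the queries and rounds of verification by maximum effects, a tight bound on the rounds of verification by arbitrary summaries, and, as a corollary, the round complexity of least fixpoints of black-box monotone maps. The bounds concern the information passed from components to the verifier. They do not bound the running time of algorithms that read the monolithic MDP.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. Throughout, $k$ exceeds a suitable absolute constant. The constants in our theorems are absolute, and we do not optimize them.

An *MDP* is a finite graph in which player-1 vertices and probabilistic vertices alternate. Every probabilistic vertex has a successor, and some probabilistic vertices are *Büchi vertices*. A *strategy* keeps a subset of the outgoing edges of each player-1 vertex. A vertex $v$ is *winning* if, under some strategy, every vertex reachable from $v$ can reach a Büchi vertex. Otherwise it is *losing*.

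Every proof that is sketched or omitted in the main text is given in full in the appendix.

### 2.1 Compositional MDPs

We follow [14]. An *roMDP* is an MDP with ordered, disjoint sets of player-1 vertices called *entrances* (without predecessors) and *exits* (without successors). A *string diagram* is a term over roMDPs with three operations:

- $\mathcal A\,;\mathcal B$ wires the exits of $\mathcal A$ to the entrances of $\mathcal B$.
- $\mathcal A\oplus\mathcal B$ is the disjoint union.
- $\mathrm{tr}(\mathcal A)$ wires the last exit of $\mathcal A$ to its last entrance.

The occurrences of roMDPs in the term are its *components*. An *$(n,k)$-diagram* has at most $n$ components, each with at most $k$ entrances and $k$ exits, and every exit is wired to an entrance. For a component $u$ and a set $Y$ of component entrances, $E_u(Y)$ denotes the exits of $u$ that are wired into $Y$.

**Definition 1 (maximum effect [14]).** A strategy in $\mathcal A$ is *no-lose* from entrance $i$ if every vertex reachable from $i$ can reach an exit or a Büchi vertex. Its *effect* is $\langle T,b\rangle$, where $T$ is the set of exits reachable from $i$ and $b\in\{\top,\bot\}$ tells whether a Büchi vertex is reachable. For a set $E$ of exits, the *maximum effect* $\mathrm S_{\mathcal A}(i,E)$ is the componentwise join of all such effects with $T\subseteq E$. The empty join is $\langle\emptyset,\bot\rangle$.

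We split maximum effects into *facts*. Let $\mathrm S_{\mathcal A}(i,E)=\langle T,b\rangle$. The fact $(i,o)$ *holds for* $E$ if $o\in T$, and the fact $(i,\top)$ holds for $E$ if $b=\top$. A fact that holds for $E$ holds for all supersets of $E$.

**Definition 2 (refinement step).** $\Phi(Y)$ is the least set $X$ of component entrances that contains an entrance $i$ of a component $u$ whenever $(i,\top)$ holds for $E_u(Y)$, or $(i,o)$ holds for $E_u(Y)$ for some $o\in E_u(X)$.

The map $\Phi$ is monotone. In the notation of [14], it is $\mu X.\,F'(X,Y)$.

**Proposition 1 ([14, Lem. 1, Thms. 2 and 3]).** *In an $(n,k)$-diagram, the set $\mathrm{Win}$ of winning component entrances is the greatest fixpoint of $\Phi$.*

Strategy refinement iterates $\Phi$, starting from the set of all component entrances.

### 2.2 Query Algorithms

A *query algorithm* must decide whether a given entrance of an $(n,k)$-diagram is winning. It knows the term and the arities, including which components are copies of the same roMDP. It learns about the roMDPs only by *querying* values $\mathrm S_{\mathcal A}(i,E)$. In each *round* it submits a batch of queries and then receives the answers.

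All other computation is free, so every form of caching is covered. A randomized algorithm must be correct with probability at least $2/3$ on every input, and must respect its bounds on every run.

> **Main Problem Statement:** How many queries are needed on $(n,k)$-diagrams, and how many rounds are needed with a budget of $Q$ queries?

## 3 Verification by Maximum Effects

We first state the results. Both hold for deterministic and for randomized algorithms.

**Theorem 1 (rounds).** *Let $n\ge2$ and $(nk)^3\le Q\le2^{k/2}$. The optimal number of rounds of a query algorithm for $(n,k)$-diagrams with at most $Q$ queries in total is*
$$\Theta\!\left(nk\cdot\frac{\log(k/\log Q)}{\log Q}\right).$$

**Theorem 2 (queries).** *Let $2\le n\le2^{k/6}$. With no limit on rounds, the optimal number of queries for $(n,k)$-diagrams is $\Theta(nk^2)$.*

The lower bounds already hold for diagrams made of one known component and $n-1$ copies of a single roMDP of size polynomial in $nk$. We abbreviate $L=\log Q$ and $\rho=k/L$, so that the bound in Thm. 1 reads $\Theta(n\rho\log\rho)$, with $\rho\ge2$.

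### 3.1 Refinement with Look-Ahead

The upper bounds come from preparing for every small change of the current iterate.

**Lemma 1 (look-ahead).** *For every integer $d\ge0$, a deterministic query algorithm uses at most $\lceil nk/(d+1)\rceil$ rounds and $(nk)^2\sum_{j\le d}\binom kj$ queries. For $d=0$, it needs only $nk(k+1)$ queries.*

*Proof.* Let $Y$ be the current iterate of $\Phi$. For every component $u$ and every entrance of $u$, query all sets obtained from $E_u(Y)$ by deleting at most $d$ exits. The answers determine $\Phi(Y')$ for all $Y'\subseteq Y$ with $|Y\setminus Y'|\le d$. So we can iterate until we reach the fixpoint or have removed more than $d$ entrances. We also stop when the iterate is empty. This gives the first claim.

For $d=0$, this is strategy refinement. The decreasing sets $E_u(Y)$ take at most $k+1$ values, so there are at most $nk(k+1)$ distinct queries. ∎

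This proves the upper bound of Thm. 2. For Thm. 1, let $x=L/(32\log\rho)$ and $d=\lfloor x\rfloor$. Since $\rho\ge2$, we have $\log(ek/x)=\log(32e\rho\log\rho)\le9\log\rho$. Hence
$$\sum_{j\le d}\binom kj\le(ek/x)^x\le Q^{1/3}.$$
As $(nk)^2\le Q^{2/3}$, the algorithm stays within its budget. It uses at most $\lceil32n\rho\log\rho\rceil$ rounds.

### 3.2 Hidden Chains

For the lower bounds, we describe a component by how losses propagate from its exits $O$ to its entrances $I$. A *loss map* is a monotone map $f\colon\mathcal P(O)\to\mathcal P(I)$.

**Lemma 2 (realization).** *For every loss map $f$ there is an roMDP $\mathcal A$ with*
$$\mathrm S_{\mathcal A}(i,E)=\begin{cases}\langle\emptyset,\bot\rangle&\text{if }i\in f(O\setminus E),\\ \langle E,\top\rangle&\text{otherwise.}\end{cases}$$
*Its size is linear in $|I|+|O|$ plus the size of a monotone circuit for $f$. If each component $u$ of an $(n,k)$-diagram realizes a loss map $f_u$ in this way, the losing entrances form the least fixpoint of $X\mapsto\bigcup_uf_u(E_u(X))$.*

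A query to such a component is just a question of the form "is $i\in f(D)$?". In our loss maps, wires become losing one at a time, in a secret order. Queries that assume too many losses are told that everything is lost.

**Definition 3 (hidden chain).** A *hidden chain* $H$ on $m$ wires consists of distinct $a_1,\dots,a_N\in[m]$ and a downward closed family $\mathcal T\subseteq\mathcal P([m])$ of *tolerated* sets. Writing $a[t]=\{a_1,\dots,a_t\}$, we require $a[N]\in\mathcal T$. We put
$$f_H(D)=\begin{cases}\{a_t\mid a[t-1]\subseteq D\}&\text{if }D\in\mathcal T,\\ [m]&\text{otherwise.}\end{cases}$$
A set $D$ *opens* $H$ if $a[N]\subseteq D$ and $D\in\mathcal T$.

The map $f_H$ is monotone, and its least fixpoint is $a[N]$.

**Definition 4 (hard chain).** A *probe* $(i,D)$ reveals whether $D\in\mathcal T$ and whether $i\in f_H(D)$. A random hidden chain is *$(r,q)$-hard* if every deterministic algorithm with at most $r$ rounds and $q$ probes in total probes an opening set with probability at most $1/16$.

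**From chains to diagrams.** We place $n-1$ chains in one roMDP, so that opening one chain releases the password of the next. Let $2\le n\le2^{k/6}$, and let $H_1,\dots,H_{n-1}$ be independent copies of a random hidden chain on $m\le k/10$ wires.

Let $p=2\lfloor0.45k\rfloor$, and let $\Pi$ be the family of $(p/2)$-element subsets of $[p]$. Since $|\Pi|\ge2^p/(p+1)$, we can fix disjoint families $\Pi_1,\dots,\Pi_{n-1}\subseteq\Pi$, each of size at least $2^{0.7k}$. Fix a public $\pi_1\in\Pi_1$. Choose $\pi_t\in\Pi_t$ for $1<t<n$, and $\pi_n\in\Pi$, uniformly and independently.

The roMDP $\mathcal A$ has $p$ *password wires* followed by $m$ *loop wires*, both as entrances and as exits. For $P\subseteq[p]$ and $D\subseteq[m]$, its loss map is
$$f(P,D)=\begin{cases}
([p],[m])&\text{if }|P|>p/2,\\
([p],[m])&\text{if }P=\pi_t\text{ and }H_t\text{ does not tolerate }D,\\
(\pi_{t+1},f_{H_t}(D))&\text{if }P=\pi_t\text{ and }D\text{ opens }H_t,\\
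(\emptyset,f_{H_t}(D))&\text{if }P=\pi_t\text{ and }D\text{ is tolerated but does not open }H_t,\\
(\emptyset,\emptyset)&\text{otherwise,}
\end{cases}$$
where $t$ ranges over $[n-1]$. This map is monotone, because a proper superset of a password has more than $p/2$ elements.

Let $\mathcal Z$ have no exits and $p$ entrances, of which exactly those in $\pi_1$ are losing. The hard diagram is
$$\underbrace{\mathrm{tr}^m(\mathcal A)\,;\cdots;\mathrm{tr}^m(\mathcal A)}_{n-1}\,;\mathcal Z .$$
We evaluate it from right to left using Lem. 2. If the losing password exits of a copy of $\mathcal A$ are $\pi_t$, then its losing loop wires are the least fixpoint of $f_{H_t}$. This set opens $H_t$, so the losing password entrances are $\pi_{t+1}$. Hence the first entrance of the diagram is winning iff $1\notin\pi_n$.

**Lemma 3 (sequential composition).** *Suppose that the chain is $(r,q)$-hard. Every query algorithm for these diagrams with at most $2^{k/2}$ queries has a run with at least $(n-1)/2$ disjoint intervals of rounds, each containing more than $r$ rounds or more than $q$ queries.*

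*Proof (sketch).* Passwords are too numerous to be guessed, so the chains must be opened in order. By Markov's inequality, it is unlikely that more than half of them are opened cheaply. ∎

The simplest random chain is the *uniform chain* with parameter $\ell$. It has $m=16\ell$ wires and a uniformly random sequence of length $N=\ell$, and it tolerates the sets of size at most $\ell$.

**Lemma 4 (uniform chain).** *For large $\ell$, the uniform chain is $(\infty,\ell^2)$-hard.*

The lower bound of Thm. 2 follows from Lems. 3 and 4 with $\ell=\lfloor k/160\rfloor$. An algorithm asks either more than $2^{k/2}\ge nk^2$ queries or at least $(n-1)\ell^2/2$ queries.

*Example 1.* The uniform chain is too weak for Thm. 1. During the first half of the chain, pad the known prefix with random wires to a set of size $\ell$. For small $d$, this set contains the next $d$ wires with probability $2^{-O(d)}$. So $Q$ parallel probes can skip about $\log Q$ steps, whereas look-ahead skips only about $\log Q/\log\rho$. ■

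### 3.3 Nested Pools

To prevent such skipping, a tolerated set must contain only a $\rho^{-\Omega(1)}$ fraction of the candidates for the next wire. One could try to tolerate exactly the sets that exceed some prefix of the chain by a small budget. But then a set is more likely to be tolerated if it overlaps the *future* of the chain, which leaks information.

Halving the budget after each phase of the chain stops this leak, but a single budget can be halved only $\log k$ times. We therefore use a hierarchy of budgets that count down like the digits of a counter. Whenever one is halved, those at deeper levels are restored.

**Definition 5 (nested chain).** Let $s,\ell\ge1$, let $m=64\cdot32^s\ell$, and let $m_g=m/16^g$. Traverse the complete ordered $32$-ary tree of depth $s$ in depth-first order. Let $Z_v$ be the set of wires picked before node $v$ is entered.

- The root has the *pool* $[m]$. On entering a node $v$ of depth $g\ge1$ with parent $u$, choose its pool $C_v$ uniformly among the $m_g$-element subsets of $C_u\setminus Z_v$.
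- At a leaf $\lambda$, pick $\ell$ distinct wires of $C_\lambda$, uniformly and one after another.

The sequence $a_1,\dots,a_N$ lists all $N=32^s\ell$ picks in order. A node $v$ of depth $g$ that is the $j$-th child of its parent has the *budget*
$$\tau_v=\ell\cdot2^{-32(s-g)-j}.$$
A leaf $\lambda$ *tolerates* $D$ if

- **(T1)** $|D\setminus Z_\lambda|\le2\ell$, and
- **(T2)** $|D\setminus(Z_v\cup C_v)|\le\tau_v$ for every non-root node $v$ on the path from the root to $\lambda$, including $\lambda$.

The family $\mathcal T$ consists of the sets tolerated by some leaf.

We check that this is well defined. A pool $C_u$ at depth $g$ is disjoint from $Z_u$, and exactly $32^{s-g}\ell=m_g/(64\cdot2^g)$ wires are picked below $u$. So every child $v$ of $u$ satisfies
$$|C_u\setminus Z_v|\ge\tfrac{63}{64}\,m_g. \tag{1}$$
The family $\mathcal T$ is downward closed, and the last leaf tolerates $a[N]$.

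All budgets lie between $\tau:=2^{-32s}\ell$ and $\ell/2$. Moreover,
$$\tau_w\le\tau_v/2\quad\text{if $w$ is a later sibling of $v$ or has smaller depth than $v$.} \tag{2}$$

Each level divides the pool size by $16$ and the number of picks by $32$. A leaf thus has $m_s=64\cdot2^s\ell$ candidates, of which (T1) admits only $2\ell$. The next lemma shows that later leaves almost never overturn a rejection.

**Lemma 5 (hiding).** *Let $\lambda'$ be a leaf after the leaf $\lambda$. Condition on all choices up to the last pick at $\lambda$, and fix a set $D$ that $\lambda$ does not tolerate. Then $\lambda'$ tolerates $D$ with probability at most $2^{-\tau/2}$.*

*Proof (sketch).* If the violated condition is shared by $\lambda'$, we are done. Otherwise, let $w$ be the first node on the path to $\lambda'$ that is not on the path to $\lambda$. Its budget is at most half of the violated one, and the random set $Z_w\cup C_w$ is unlikely to absorb half of the offending wires. ∎

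**Lemma 6 (nested chain).** *Let $Q\ge m$, $L=\log Q$, $\tau\ge8L$ and $d=\lceil3L/s\rceil$. Then the nested chain is $(\lfloor N/d\rfloor,Q)$-hard.*

*Proof (sketch).* With high probability, round $j$ can be answered from the choices up to the pick of $a_{jd}$. Later leaves do not matter by Lem. 5, and a tolerated probe contains $d$ further wires with probability at most $2^{-sd}$. ∎

*Proof of the lower bound of Thm. 1.* The assumptions imply $n\le2^{k/6}$. Every chain is $(0,Q)$-hard, so Lem. 3 gives at least $(n-1)/2$ rounds. This suffices if $\rho<2^{200}$.

Otherwise, take the nested chain with
$$s=\lfloor(\log\rho)/40\rfloor\ge5,\qquad\ell=\lfloor k/(640\cdot32^s)\rfloor .$$
Then $m\le k/10\le Q$ and $N\ge k/1280$. As $k\ge2^{40s}L$, we get
$$\tau\ge\frac{k}{1280\cdot2^{37s}}\ge\frac{2^{3s}L}{1280}\ge8L .$$
Also $s\le L$, so $d\le4L/s$. No interval contains more than $Q$ queries. By Lems. 3 and 6, the number of rounds is therefore at least
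$$\frac{n-1}2\cdot\frac Nd\ \ge\ \frac{n-1}{2}\cdot\frac{ks}{5120L}=\Omega(n\rho\log\rho).\qquad∎$$

In both chains, $\mathcal T$ is a union of at most $k$ intersections of at most $k$ threshold conditions. Thresholds have monotone circuits of polynomial size, so $\mathcal A$ has size polynomial in $nk$, as claimed.

**Corollary 1 (least fixpoints).** *Let $k^3\le Q\le2^{k/3}$. Computing the least fixpoint of a monotone map on $\mathcal P([k])$ with at most $Q$ black-box evaluations takes $\Theta(k\log(k/\log Q)/\log Q)$ rounds, with or without randomization. In particular, polynomially many evaluations require $\Omega(k)$ rounds.*

*Proof.* The upper bound is look-ahead as in Sect. 3.1, adding elements instead of deleting them. For the lower bound, take the hard diagram with $n=2$. The losing entrances of $\mathcal A$ are the least fixpoint of $(P,D)\mapsto f(\pi_1,D)$, a monotone map on at most $k$ wires. One evaluation costs at most $k$ queries. Apply Thm. 1 with budget $kQ$, noting that $\log(kQ)\le\frac43\log Q$. ∎

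## 4 Verification by Arbitrary Summaries

We now drop the restriction to maximum effects. In a *summary protocol*, the term is public, and each component is held by a party that knows its roMDP completely. In each round, all parties simultaneously write self-delimiting messages on a public board. The answer is determined by the board and, for randomized protocols, by public coins, with error at most $1/3$. Local computation is free.

A query algorithm with $Q$ queries is a special case with at most $(k+1)Q$ bits.

**Theorem 3 (summaries).** *Let $n\ge3$ and $(nk)^8\le Q\le2^{k/8}$. The optimal number of rounds of a summary protocol for $(n,k)$-diagrams with at most $Q$ bits in total is $\Theta(nk/\log Q)$, with or without randomization.*

### 4.1 Reweighting Protocol

Each party publishes its maximum effects on a sample of exit sets. Refinement on these samples underapproximates $\mathrm{Win}$. Each party then increases the weight of the exit sets that could witness an error. This is an application of Clarkson's iterative reweighting [7].

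Let $\beta=\lfloor Q^{1/8}\rfloor$ and $\varepsilon=1/(2k^3n\beta)$. Party $u$ keeps a weight on each set of its exits, initially $1$. For a fact $\varphi$ of $u$ and an exit set $E$, let
$$W(\varphi,E)=\{E'\subseteq E\mid\varphi\text{ holds for }E'\}.$$
Call this family *heavy* if it carries more than an $\varepsilon$ fraction of the total weight of $u$. A round has three steps.

1. Party $u$ chooses a list of $k/\varepsilon$ exit sets that meets every heavy family. It publishes these sets with their maximum effects for all entrances.
2. A fact $\varphi$ is *certified for* $E$ if the list meets $W(\varphi,E)$. Define $\tilde\Phi$ like $\Phi$, with "is certified" in place of "holds". All parties compute the iterates $Y_0\supseteq Y_1\supseteq\cdots$ of $\tilde\Phi$, starting from all entrances, and their limit $\tilde Y$.
3. Party $u$ forms the union of the families $W(\varphi,E_u(Y_j))$, over all $j$ and all $\varphi$ not certified for $E_u(Y_j)$. It multiplies the weight of each member of this union by $\beta$.

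After $R=\lfloor nk/\log(\beta/e)\rfloor+1=O(nk/\log Q)$ rounds, the protocol outputs the union of the sets $\tilde Y$.

**Lemma 7 (reweighting).** *The protocol is well defined, writes at most $Q$ bits, and outputs $\mathrm{Win}$.*

*Proof.* A party has at most $k(k+1)2^k<e^k$ families $W(\varphi,E)$. Drawing $k/\varepsilon$ sets independently by weight misses a given heavy family with probability at most $e^{-k}$. So the list in step 1 exists. Each listed set costs at most $2k^2$ bits, and $R\le nk$. The total is at most $4n^3k^7\beta\le(nk)^7\beta\le Q$.

Certification is monotone in $E$, and certified facts hold. Hence $\tilde\Phi$ is monotone and $\tilde\Phi(Y)\subseteq\Phi(Y)$ for all $Y$. By Prop. 1, $\tilde Y\subseteq\mathrm{Win}$ in every round. It remains to find one round with equality.

The sets $E_u(Y_j)$ take at most $k+1$ values. So the union in step 3 involves at most $k(k+1)^2\le2k^3$ families, none of them heavy. The total weight of $u$ thus grows by a factor of at most $1+2k^3\varepsilon\beta=1+1/n$.

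Suppose that $\tilde Y\ne\mathrm{Win}$, and let $j$ be the last index with $\mathrm{Win}\subseteq Y_j$. Then $\Phi(\mathrm{Win})=\mathrm{Win}\not\subseteq\tilde\Phi(Y_j)$. So some fact $\varphi$ of some party $u$ holds for $E_u(\mathrm{Win})$ but is not certified for $E_u(Y_j)$. Thus $E_u(\mathrm{Win})\in W(\varphi,E_u(Y_j))$, and its weight is multiplied by $\beta$.

Consider the product, over all $u$, of the fraction of the weight of $u$ that lies on $E_u(\mathrm{Win})$. It is initially at least $2^{-nk}$ and never exceeds $1$. A round with $\tilde Y\ne\mathrm{Win}$ multiplies it by at least $\beta/(1+1/n)^n\ge\beta/e$. Since $(\beta/e)^R>2^{nk}$, this cannot happen in all $R$ rounds. ∎

### 4.2 Pointer Chasing

The matching lower bound is a reduction from a classical problem. Alice holds $g_A\colon[M]\to[M]$ and Bob holds $g_B\colon[M]\to[M]$. Starting from $1$, the two maps are applied alternately, $g_A$ first. The goal is to find the parity of the value after $t$ applications.

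**Proposition 2 (Nisan and Wigderson [11]; see also [10]).** *Every randomized protocol for this problem with error at most $1/3$ and $t-1$ alternating messages, the first sent by Alice, communicates $\Omega(M/t^2-t\log M)$ bits.*

**Lemma 8 (reduction).** *Under the assumptions of Thm. 3, every summary protocol with at most $Q$ bits needs $\Omega(nk/\log Q)$ rounds.*

*Proof (sketch).* A value in $[M]$, for $M\approx Q^2$, occupies $O(\log Q)$ wires. Two components in a loop can therefore perform $\Omega(k/\log Q)$ applications. We put $\Omega(n)$ such loops in sequence. ∎

Lems. 7 and 8 prove Thm. 3.

## 5 Related Work

Our results connect compositional model checking with lower bounds on adaptivity.

*Compositional Probabilistic Model Checking.* String diagrams of MDPs were introduced in [15], and [16] combines iteration with caching for quantitative reachability. The closest work is [14], from which we take maximum effects and strategy refinement. It proves no lower bounds on queries or rounds. Lower bounds for symbolic graph algorithms, which have a different interface, are derived from communication complexity in [6]. Encoding circuits in MDPs, as in Lem. 2, is standard [12].

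*Black-Box Fixpoint Computation.* Brânzei, Phillips and Recker [4] show that finding some fixpoint of a monotone map on $\mathcal P([k])$ takes $\Theta(k)$ sequential evaluations. By Cor. 1, for the least fixpoint the linear bound survives polynomially many evaluations per step. We are not aware of an earlier result of this kind. Sequential evaluation of nested fixpoints is studied in [8, 13], and round trade-offs for local search and Brouwer fixpoints in [3].

*Adaptivity and Communication.* Revealing one layer of a random instance per round is an established method. It has been used for independence systems [9], submodular maximization [2] and submodular minimization [5], where $\Omega(k/\log k)$ rounds are known to be necessary on $k$ elements with polynomially many queries. Lem. 6 follows this pattern. Its new ingredient is the hierarchy of pools and budgets, which avoids losing a logarithmic factor. The reweighting in Sect. 4.1 is due to Clarkson [7], and was used for round trade-offs in distributed linear programming in [1]. Lem. 8 is a direct application of [11].

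## 6 Conclusion

Among algorithms that use only maximum effects, strategy refinement asks an asymptotically optimal number of queries for $2\le n\le2^{k/6}$. When $n$ and the budget are polynomial in $k$, its number of rounds is asymptotically optimal too. With a sufficiently large polynomial budget, arbitrary summaries save a further factor of $\Theta(\log k)$ in rounds, and no more.

Our protocol for this saving inspects all $2^k$ exit sets. It remains open whether parties that read their components in polynomial time can achieve it. The constants in the lower bound of Thm. 1 are also far from those of look-ahead.

## A Omitted Contents in Sect. 3

Several proofs use a *reference run*, in which the algorithm receives modified answers. Such a run is cut off when it exhausts the algorithm's budget.

### A.1 Proofs of Sect. 3.2

**Proof of Lem. 2 (realization).** The predicate $g_i(E)$ given by "$i\notin f(O\setminus E)$" is monotone in $E$. Dualizing a monotone circuit for $f$ gives one for all $g_i$. We turn it into an roMDP as follows.

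- The input $o$ is the exit $o$.
- OR gates are player-1 vertices and AND gates are probabilistic vertices, with edges to their arguments.
- The constant false is a player-1 vertex without successors. The constant true is a player-1 vertex $y$ on a cycle of length two with a Büchi vertex.
- An additional player-1 vertex $z$ has edges to $y$ and to all exits.
- The only successor of entrance $i$ is a probabilistic vertex with edges to $z$ and to the output gate of $g_i$.

We subdivide edges where alternation requires it.

Take a no-lose strategy from $i$ that reaches only exits in $E$. It does not reach the constant false, and it keeps an edge at every OR gate that it reaches. By induction over the circuit, every reached gate is true on $E$. So $g_i(E)$ holds.

Conversely, suppose that $g_i(E)$ holds. Choose a true argument at every true OR gate. At $z$, choose $y$ and all exits in $E$. This strategy is no-lose and has effect $\langle E,\top\rangle$. This proves the formula.

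For such components, $\Phi(Y)$ consists of the entrances $i$ of $u$ with $i\notin f_u(O_u\setminus E_u(Y))$. The exits outside $E_u(Y)$ are exactly those wired into the complement of $Y$. The last claim follows from Prop. 1 by taking complements. ∎

**Proof of Lem. 3 (sequential composition).** Fix the algorithm's coins so that it is correct with probability at least $2/3$ on the random diagram. A query "is $i\in f(P,D)$?" is a *$t$-query* if $P=\pi_t$. For $t\in[n-1]$, let $\alpha_t$ be the first round with a $t$-query. Let $\omega_t\ge\alpha_t$ be the first round with a $t$-query whose set $D$ opens $H_t$. Either may be $\infty$. We bound three events.

*(a) For some $t\ge2$, we have $\alpha_t<\infty$ and $\alpha_t\le\omega_{t-1}$.* Fix $t$ and all random choices except $\pi_t$. In the reference run, answer "no" whenever $P\in\Pi_t$, and let $H_{t-1}$ release $\emptyset$ in place of $\pi_t$. This run does not depend on $\pi_t$. It asks the same queries as the real run up to and including round $\min(\alpha_t,\omega_{t-1})$. So the event requires $\pi_t$ to occur in the reference run, which has probability at most $2^{k/2}/|\Pi_t|$. Summing over $t$ gives at most $2^{k/6+k/2-0.7k}=2^{-k/30}$.

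*(b) More than half of the indices $t$ are cheap.* Here $t$ is *cheap* if $\omega_t<\infty$ and the interval $[\alpha_t,\omega_t]$ contains at most $r$ rounds and at most $q$ queries. Fix all random choices except $H_t$. Only the answers to $t$-queries depend on $H_t$. A $t$-query that does not open $H_t$ can be answered from one probe with the same set $D$. Simulating the algorithm from round $\alpha_t$ on thus gives an algorithm as in Def. 4, which probes an opening set whenever $t$ is cheap. So each $t$ is cheap with probability at most $1/16$. By Markov's inequality, (b) has probability at most $1/8$.

*(c) We have $\omega_{n-1}=\infty$ and the output is correct.* In the reference run, let $H_{n-1}$ release $\emptyset$ in place of $\pi_n$. If $\omega_{n-1}=\infty$, the real run has the same output. The reference output is independent of $\pi_n$, and $\Pr[1\in\pi_n]=1/2$. So (c) has probability at most $1/2$.

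These bounds sum to less than $2/3$. Hence some run is correct and avoids all three events. By (c) it has $\omega_{n-1}<\infty$, and then (a) gives
$$\alpha_1\le\omega_1<\alpha_2\le\omega_2<\dots<\alpha_{n-1}\le\omega_{n-1}.$$
By (b), at least half of these disjoint intervals are not cheap. ∎

**Proof of Lem. 4 (uniform chain).** We may assume that the at most $\ell^2$ probes are made one at a time. We count the sequences $a$ on which some probe opens the chain.

Follow the run up to the first opening probe, keeping a position $j$ that is initially $0$. An earlier probe $(i,D)$ is a *hit* if $|D|\le\ell$ and there is $t>j$ with $i=a_t$ and $a[t-1]\subseteq D$. After a hit, set $j:=t$. The answer to an earlier probe that is not a hit is determined by $a_1,\dots,a_j$.

If there are $h$ hits, record:

- the index of the opening probe and the indices of the $h$ hits;
- the set of the $h$ positions $t$ that were hit;
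- for each other position $t$, the rank of $a_t$ in the set $D$ of the first hit beyond $t$, or of the opening probe if there is no such hit.

Replaying the algorithm with this record reconstructs $a$. We have $\binom{\ell^2}h\le\ell^h\cdot\ell^h/h!\le\ell^he^\ell$. So the number of records is at most
$$\ell^2\sum_{h=0}^{\ell}\binom{\ell^2}h\binom\ell h\ell^{\ell-h}\le\ell^2(2e\ell)^\ell .$$
There are at least $(15\ell)^\ell$ sequences. The opening probability is thus at most $\ell^2(2e/15)^\ell$, which is below $1/16$ for large $\ell$. ∎

### A.2 Proofs of Sect. 3.3

**Proof of Lem. 5 (hiding).** Let $u$ be the lowest common ancestor of $\lambda$ and $\lambda'$, and let $w$ be the child of $u$ on the path to $\lambda'$. If $D$ violates (T2) at $u$ or above, then $\lambda'$ does not tolerate $D$. Otherwise, one of two cases applies.

- $D$ violates (T2) at a node $v$ strictly below $u$ on the path to $\lambda$. Put $U=D\setminus(Z_v\cup C_v)$. By (2), $|U|>\tau_v\ge2\tau_w$.
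- $D$ violates (T1) at $\lambda$. Let $U$ be $D\setminus Z_\lambda$ without the $\ell$ picks at $\lambda$. Then $|U|>\ell\ge2\tau_w$.

In both cases, $U$ is fixed by the conditioning, contains no wire picked so far, and has size at least $\tau$. If $\lambda'$ tolerates $D$, then (T2) at $w$ forces more than half of $U$ into $Z_w\cup C_w$.

Consider the maximal subtrees that are traversed completely after $\lambda$ and before $w$. Let $R_1,\dots,R_{c-1}$ be their sets of picks, in order, and let $R_c=C_w$. Then
$$U\cap(Z_w\cup C_w)\subseteq R_1\cup\dots\cup R_c.$$

Let $x$ be the root of the $i$-th subtree. Its parent $y$ is an ancestor of $\lambda$, say of depth $g$. Condition on all choices before $x$ is entered. The procedure in this subtree treats all wires of $C_y\setminus Z_x$ alike and picks exactly $m_g/(32\cdot64\cdot2^g)$ of them. So $R_i$ is a uniformly random subset of $C_y\setminus Z_x$ of this size. By (1), its density is at most
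$$p_i:=\frac{2^{-g}}{32\cdot63}.$$
Likewise, given all earlier choices, $R_c$ is a uniformly random subset of $C_u\setminus Z_w$ of fixed size and density at most $p_c:=4/63$. Each depth $g$ contributes at most $32$ subtrees, so
$$\sum_ip_i\le\frac2{63}+\frac4{63}<\frac18 .$$

A uniformly random subset of fixed size and density at most $p_i$ contains a given set $X_i$ with probability at most $p_i^{|X_i|}$. For a fixed set $X$, we sum over all ways to distribute its elements among the $R_i$ and condition successively. This gives
$$\Pr[X\subseteq R_1\cup\dots\cup R_c]\le\sum_{X=X_1\uplus\dots\uplus X_c}\ \prod_ip_i^{|X_i|}=\Big(\sum_ip_i\Big)^{|X|}\le8^{-|X|}.$$
A union bound over the sets $X\subseteq U$ with $|X|>|U|/2$ yields probability at most $2^{|U|}\cdot8^{-|U|/2}=2^{-|U|/2}\le2^{-\tau/2}$. ∎

**Proof of Lem. 6 (nested chain).** Let $r=\lfloor N/d\rfloor$. Note that $r\le Q$, $32^s\le Q$ and $d\le\ell$. For $j\in[r]$, let $\mathcal F_j$ consist of all choices up to the pick of $a_{jd}$, and let $\lambda_j$ be the leaf of this pick. Let $\mathcal F_0$ be empty.

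In the reference run, a probe $(i,D)$ of round $j$ is answered as follows.

- We declare $D\in\mathcal T$ iff some leaf up to and including $\lambda_j$ tolerates $D$.
- We declare $i\in f_H(D)$ iff we declared $D\notin\mathcal T$, or $i=a_t$ for some $t\le jd$ with $a[t-1]\subseteq D$.

These answers are determined by $\mathcal F_j$. Hence the probes of round $j$ are determined by $\mathcal F_{j-1}$. Such a probe can be *bad* in two ways.

*(a) $D$ is declared not tolerated, but $D\in\mathcal T$.* Then $\lambda_j$ does not tolerate $D$, but a later leaf does. The set $D$ is determined by the choices up to the last pick at $\lambda_j$. By Lem. 5, this has probability at most $32^s2^{-\tau/2}\le Q^{-3}$.

*(b) $D$ is declared tolerated and contains $a[jd]$.* By (T1), $|D\setminus a[jd]|\le2\ell$, and so
$$|D\setminus a[(j-1)d]|\le3\ell.$$
Whether this last inequality holds is determined by $\mathcal F_{j-1}$. Condition on an outcome of $\mathcal F_{j-1}$ for which it does. Given all choices before it, each of the next $d$ picks is uniform among at least $m_s-\ell\ge63\cdot2^s\ell$ wires not yet picked. It therefore lies in $D$ with probability at most $2^{-s}$. So (b) has probability at most $2^{-sd}\le Q^{-3}$.

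There are at most $r$ rounds with at most $Q$ probes each. Hence some probe is bad with probability at most $2rQ\cdot Q^{-3}\le2/Q\le1/16$.

Suppose that no probe is bad. By (a), all declarations about $\mathcal T$ are correct. By (b), a tolerated set $D$ probed in round $j$ misses a wire of $a[jd]$. It therefore does not open the chain, and $f_H(D)\subseteq a[jd]$, so the declaration about $f_H(D)$ is correct too. The real run thus equals the reference run and probes no opening set. ∎

## B Omitted Contents in Sect. 4

**Proof of Lem. 8 (reduction).** Let $z=\lceil2\log Q\rceil$, $M=2^z$ and $c=\lfloor k/(2z)\rfloor$. Since $Q\le2^{k/8}$, we have $c\ge1$ and $c=\Omega(k/\log Q)$.

A *bundle* consists of $2z$ wires, one for each bit position and bit value. For $x\in[M]$, let $\mathrm{code}(x)$ be the $z$ wires that describe the binary expansion of $x-1$. For $g\colon[M]\to[M]$, the map
$$\hat g(D)=\bigcup\{\mathrm{code}(g(x))\mid\mathrm{code}(x)\subseteq D\}$$
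is monotone and sends $\mathrm{code}(x)$ to $\mathrm{code}(g(x))$.

Using Lem. 2, build roMDPs $\mathcal A$ and $\mathcal B$, each with $c$ entrance bundles and $c$ exit bundles.

- The loss map of $\mathcal A$ applies $\hat g_A$ from exit bundle $j$ to entrance bundle $j$.
- The loss map of $\mathcal B$ applies $\hat g_B$ from exit bundle $j$ to entrance bundle $j+1$, where $c+1$ means $1$.

The *block* $\mathrm{tr}^{2z(c-1)}(\mathcal B\,;\mathcal A)$ leaves only bundle $1$ open on each side. If its losing exits are $\mathrm{code}(x)$, then following the bundles in order shows that its losing entrances are $\mathrm{code}((g_B\circ g_A)^c(x))$.

Compose $h=\lfloor(n-1)/2\rfloor$ blocks in sequence, followed by a component without exits whose losing entrances are $\mathrm{code}(1)$. This is an $(n,k)$-diagram. Its losing entrances encode the value after $t=2ch$ applications, so one fixed entrance decides the parity of that value.

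Alice can simulate all copies of $\mathcal A$ and the last component, and Bob all copies of $\mathcal B$. A summary protocol with $r$ rounds thus gives a two-party protocol with $2r$ alternating messages, the first sent by Alice.

Suppose that $2r\le t-1$. After padding, this protocol has $t-1$ messages and at most $Q+t$ bits. But $t\le nk\le Q^{1/8}$ and $Q^2\le M\le2Q^2$, so Prop. 2 requires $\Omega(Q^{7/4})$ bits. This is a contradiction for large $k$. Hence $r\ge ch=\Omega(nk/\log Q)$. ∎
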